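# Acting Before Recovering: How Fast a Silent Swarm Can Learn from Random Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Zero-Knowledge multi-robot task allocation (ZK-MRTA), $m$ robots choose from random menus of $c$ out of $n$ tasks. Rewards have rank $d$, and each robot watches a fixed random $\rho$-fraction of its teammates. The existing guarantee recovers the rewards in $O(nd\log n/(\rho m))$ rounds and then exploits them. We ask how soon a swarm can earn within $\varepsilon$ of the oracle by any means. Call a policy **label-free** if it treats task names symmetrically, as SwarmCF does. For bounded rewards, fixed rank, noise and $\varepsilon\le1/16$, a large enough team and sufficiently many tasks, the optimal worst-case horizon of label-free policies is
$$\Theta\!\left(\frac nm\Big(1+\frac{\log c}{c\rho}\Big)\right).$$
Partial visibility therefore costs only a constant factor down to $\rho\approx(\log c)/c$. The rate is attained by imitation, and no policy, even one that signals through its actions, beats it by more than a factor $O(\log c)$. The gain disappears **exponentially fast in the rank**. If $c\ge16$, robots see at least $c\log c$ teammates on average, and $d\ge1+2\log_2c$, then every label-free policy needs $\Omega(n/(\rho m))$ rounds.

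## 1. Introduction

Picture a swarm of inspection robots. In every round each is offered a short list of jobs, takes one, and sees how a few teammates fared. Apartsin, Meshulam and Aperstein [1] formalized this setting as ZK-MRTA and proposed the collaborative filter SwarmCF.

Their Theorem 2 states that robots recover their reward rows in $O(nd\log n/(\rho m))$ rounds, assuming generic factors, an anchor block and non-adaptive exploration. Their Theorem 1 deduces a separation from structure-free learning, inside the window $T=o(n/c)$, when $\rho m=\omega(cd\log n)$. They leave the rate under exploiting policies open, since such policies may neglect poor tasks.

The factor $n/(\rho m)$ looks unavoidable, because it is the time a robot needs to see every task once. But to do well on menus of size $c$, a robot needs only its best $O(n/c)$ tasks, and similar teammates who exploit display exactly those. A known good task returns to a robot's menu at rate $c/n$, and each engagement shows it to $\rho m$ others. Good tasks can thus spread like an epidemic with rate $c\rho m/n$.

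**The gap.** The horizon lower bounds in [1] concern structure-free or isolated learners. They do not say whether the recovery time, or the team size required for separation, is necessary for earning well.

**Contributions.** Our lower bounds take $\varepsilon\le1/16$ and $c\mid n$, and hold even without noise. Write $\Delta=1+\rho(m-1)$ for the mean number of robots that a robot sees, itself included.

1. Every policy needs $\Omega(n\min(d,m)/m+n/(c\Delta))$ rounds (Theorem 1).
2. Every label-free policy needs $\Omega(n\log c/(c\Delta))$ rounds, already at rank one (Theorem 2).
3. For $c\ge16$ and $\Delta\ge c\log c$, every label-free policy needs $\Omega(\min\{c,(8\varepsilon)^{-(d-1)/2}\}\,n/(c\Delta))$ rounds (Theorem 3). At rank $d\ge1+2\log_2c$, such policies can improve on the rate of [1] by at most $O(d\log n)$.
4. An imitation policy, **Relay**, matches items 1 and 2 at fixed rank, noise and accuracy, given a large enough team and many tasks (Theorem 4). In this regime, label-free policies earn within $\varepsilon$ of the oracle at some $T=o(n/c)$ **if and only if** $m=\omega(c)$ and $\rho m=\omega(\log c)$ (Corollary 1).

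## 2. Related work

**Collaborative search and gossip.** Spreading good options by imitation is an old idea. Awerbuch, Patt-Shamir, Peleg and Tuttle [2,3] mix random probes with other players' recommendations, so that each player finds a good object. Gossiping bandits [4,5] spread a best arm through explicit messages and are analysed by rumor spreading [6]. Celis, Krafft and Vishnoi [7] analyse imitation dynamics directly.

Here about $n/c$ rumors must spread at once. A robot can pass one on only when it is offered, and only by spending its action. These constraints produce the effective visibility $c\rho/\log c$.

**Online collaborative filtering.** Relay tests teammates for similarity, as in user-user filtering [8]. Covering arguments for cold-start times appear in [9], and lower bounds for centralized recommenders in [10]. The exploration term of Theorem 1 is of that familiar kind.

**Implicit communication.** Actions can carry messages [11], so forbidding communication does not by itself give a lower bound. All our lower bounds allow signalling.

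***Table 1.*** *Horizon bounds for ZK-MRTA.*

| Result | Policies | Horizon | Main conditions |
|---|---|---|---|
| [1], Theorems 1–2 | explore, recover, exploit | $O(nd\log n/(\rho m))$ | generic factors, anchor block |
| Theorem 1 | all | $\Omega(nd/m+n/(c\Delta))$ | $d\le m$ |
| Theorem 2 | label-free | $\Omega(n\log c/(c\Delta))$ | any rank |
| Theorem 3 | label-free | $\Omega(n/\Delta)$ | $c\ge16$, $\Delta\ge c\log c$, $d\ge1+2\log_2c$ |
| Theorem 4 | Relay | $O(n/m+n\log c/(c\rho m))$ | fixed $d,\varepsilon,\sigma$; large team; many tasks |

## 3. Problem setting

**Reward and interaction.** We use the model of [1] without contention. An *instance* is a matrix $R\in[-1,1]^{m\times n}$ of rank at most $d$. In round $t$, robot $i$ privately receives an independent uniform menu $S_{it}\subseteq[n]$ of size $c\ge2$. It engages one task $a_{it}\in S_{it}$ and earns $R_{i,a_{it}}$.

**The observation channel.** The persistent mask has $M_{ii}=1$ and independent Bernoulli$(\rho)$ entries elsewhere. If $M_{ik}=1$, robot $i$ sees $k$, the task $a_{kt}$, and a reading $y_{ikt}=R_{k,a_{kt}}+\eta_{ikt}$. The noise terms are independent centred Gaussians. Their standard deviation is $\sigma$ for $k\ne i$ and $\sigma_{\rm own}\le\sigma$ for $k=i$.

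**Policies.** A robot draws its choice from a distribution that depends on its history, its menu and a random seed. The seed may be shared, and is independent of $R$ and $M$.

A policy is **label-free** if, for each robot and seed, permuting the task names in the history and menu permutes this distribution in the same way. SwarmCF with i.i.d. initial factors and uniform tie-breaking is label-free, once its private initialization is averaged out.

**Objective and metric.** The *loss* at horizon $T$ is
$$\frac1{mT}\sum_{i,t}\mathbb E\Big[\max_{j\in S_{it}}R_{ij}-R_{i,a_{it}}\Big].$$
Anytime skill, taken as a ratio of expectations, equals $1-\text{loss}/\gamma$, where $\gamma$ is the mean gap between the oracle and random play. Our hard instances have zero-mean rows and $\gamma\in[1/2,1]$.

Let $T_{\rm all}(\varepsilon)$ be the least horizon at which some policy has loss at most $\varepsilon$ on every instance. Define $T_{\rm free}(\varepsilon)\ge T_{\rm all}(\varepsilon)$ likewise for label-free policies. Logarithms are natural unless marked, and throughout
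$$x=c\Delta T/n .$$

## 4. Method: Relay

Each robot first identifies similar teammates. For each reward level, it then repeatedly copies the tasks on which they appeared to reach that level. It never estimates a latent factor.

**Parameters.** The accuracy and noise parameters are
$$\alpha=\frac1{\lceil8/\varepsilon\rceil},\quad \delta=\frac{\alpha^2}{108},\quad Q=\Big(1+\frac4\alpha\Big)^d,\quad z=\frac\sigma\alpha\log\frac{1800Q}{\delta^6},\quad f=\Pr[\mathcal N(0,1)\ge z].$$
The levels are $\Theta=\{-1,-1+\alpha,\dots,1\}$, and $J=|\Theta|\le3/\alpha$. The schedule is given by
$$G=\lceil\log_2c\rceil,\quad \rho'=\min\Big(\rho,\frac1G\Big),\quad N_0=\frac{\delta m}Q,\quad h=\Big\lceil\frac6{\delta\rho'f}\Big\rceil,\quad X=\frac{\delta N_0}{128h},$$
$$\ell_g=\Big\lceil\frac n{\delta cX}+\frac{2^{4-g}n}{\delta^2N_0}\Big\rceil,\qquad b_{g+1}=X\ell_g\qquad(0\le g\le G).$$
Calibration uses $T_0=\lceil n^{2/3}\rceil$, $\lambda=\alpha^{-1}\log(3cm/\delta)$ and $v=\sigma^2+\sigma_{\rm own}^2$.

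**Algorithm 1: Relay (run independently by each robot $i$).**

1. *Thin.* Ignore each visible teammate for the whole mission, independently with probability $1-\rho'/\rho$.
2. *Calibrate.* Choose uniformly from the menu for $T_0$ rounds. **Trust** a visible teammate $k\ne i$ if
$$U_{ik}=\frac n{T_0^2}\sum_{s,t\le T_0}\mathbf 1[a_{ks}=a_{it}]\,e^{\lambda(y_{iks}-y_{iit})-\lambda^2v/2}\le2e^{\lambda\alpha}.$$
3. *Relay.* For each $\theta\in\Theta$ in turn, set $L^0=\emptyset$ and run generations $g=0,\dots,G$.
   - For $\ell_g$ rounds, choose uniformly from $S_{it}\cap L^g$, or from $S_{it}$ if that set is empty.
   - Let $L^{g+1}$ be the set of tasks on which a trusted teammate's outcome was read as at least $\theta+\sigma z$ during these rounds.

   The robot **overflows** at $\theta$ if $|L^g|>b_g$ for some $g\in\{1,\dots,G+1\}$. It stores the first such list as $\Lambda_\theta$. If it does not overflow, it stores $\Lambda_\theta=L^{G+1}$.
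4. *Exploit.* For each $\theta$ with $S_{it}\cap\Lambda_\theta\ne\emptyset$, draw a uniform *candidate* from this intersection. Engage the candidate of highest level, or a uniform offered task if there is none.

**What Relay assumes.** It uses $m,n,c,\rho$, the noise levels and an upper bound on the rank. It needs no generic factors, anchor block or shared randomness. It is label-free, and its actions encode no messages.

## 5. Theory: the limits of acting early

We give the statements and their intuition here. Proofs are in Appendix A.

**Theorem 1 (speed limit for all policies).** Let $c\mid n$ and $\varepsilon\le1/16$. At every noise level,
$$T_{\rm all}(\varepsilon)\ge\max\Big\{\frac{n\min(d,m)}{20m},\ \frac n{80c\Delta}\Big\}.$$

The first term is the cost of discovering good tasks, and the second is the cost of hearing about them. An action drawn from a random menu carries at most $\log c$ nats, while locating $n/c$ good tasks takes about $(n/c)\log c$ nats.

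Call an engagement **blind** if the robot has not previously seen that task engaged, by itself or by anyone else.

**Lemma 1 (blind engagements).** Let $c\mid n$. Mark $n/c$ columns of a fixed matrix, and assign the columns to tasks by a uniform permutation. Under a label-free policy, the engagement of robot $k$ in round $t\le T$ is blind and marked with probability at most
$$\beta=2(1+x)/c.$$
This also holds conditionally on all rows of $M$ other than row $k$.

**Theorem 2 (epidemic speed limit).** Let $c\mid n$. For every label-free policy and horizon $T$, some rank-one instance has anytime skill at most $4(1+x)e^x/c$. Moreover, for $\varepsilon\le1/16$,
$$T_{\rm free}(\varepsilon)\ge\frac{n\log c}{400\,c\Delta}.$$

Blind play hits a good task about once in $c$ rounds, and imitation multiplies this frequency by at most $e^x$.

**Theorem 3 (exponential dependence on rank).** Let $c\mid n$, $c\ge16$, $\Delta\ge c\log c$ and $\varepsilon\le1/16$. Then
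$$T_{\rm free}(\varepsilon)\ge\frac{Kn}{16\,c\Delta},\qquad K=\min\big\{\lfloor c/2\rfloor,\ \lceil(8\varepsilon)^{-(d-1)/2}\rceil\big\}.$$
In particular, $T_{\rm free}(\varepsilon)\ge n/(34\Delta)$ whenever $d\ge1+2\log_2c$.

Rank $d$ leaves room for exponentially many tastes with disjoint favourites, and an engagement shows a favourite to only one taste. The condition on $\Delta$ holds eventually in the separation regime $\rho m=\omega(cd\log n)$ of [1].

**Theorem 4 (acting before recovering).** For every $d$, $\sigma$ and $\varepsilon\in(0,1]$ there is a constant $A$ with the following property. Suppose
$$\rho m\ge A,\qquad m\ge A\log c,\qquad \log n\ge A\log^2(cm).\tag{1}$$
Then Relay has loss at most $\varepsilon$ on every instance, at every horizon
$$T\ge A\,\frac nm\Big(1+\frac{\log c}{c\rho}\Big).$$
For $\sigma=0$ one may take $A=(C_0/\varepsilon)^{d+10}$, where $C_0$ is an absolute constant.

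The difficulty is congestion: tasks compete for the same actions, on a mask that is never redrawn. The proof uses a dichotomy. A congested robot already holds a long list of mostly good tasks. The uncongested robots, whichever they turn out to be, are either few or contain an expander on which good tasks keep doubling.

**Corollary 1 (optimal horizon and separation threshold).** Fix $d$, $\sigma$ and $\varepsilon\le1/16$, and let $c\mid n$.

**(a)** Under (1),
$$T_{\rm free}(\varepsilon)=\Theta\Big(\frac nm\Big(1+\frac{\log c}{c\rho}\Big)\Big).$$
The horizon $T_{\rm all}(\varepsilon)$ is smaller by a factor $O(\log c)$ at most, and has the same order when $\rho\ge(\log c)/c$.

**(b)** Along any sequence of parameters with $\log n\ge A\log^2(cm)$, we have $T_{\rm free}(\varepsilon)=o(n/c)$ if and only if $m=\omega(c)$ and $\rho m=\omega(\log c)$.

**Relation to recovery.** In the setting of (a), the horizon of [1] exceeds the label-free optimum by a factor $\Theta(\log n\cdot\min\{1/\rho,\ c/\log c\})$.

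Uniform exploration cannot supply the second factor. After $T$ uniform rounds on the instance of Theorem 2, a robot has seen at most $\Delta T/c$ good tasks in expectation. By the proof of Lemma 1, its next label-free choice is good with probability at most $2/c+3\Delta T/n$. For $c\ge16$, uniform exploration must therefore last $\Omega(n/\Delta)$ rounds before that choice is near-optimal.

## 6. Discussion, limitations, and future work

**What the results say.** The neglect of poor tasks, which obstructs recovery in [1], is what allows fast learning at small rank. At rank of order $\log c$, the team's favourites can fill a constant fraction of the task set, and the advantage is lost.

**Limitations.** The bounds concern reward at fixed accuracy. They do not determine the adaptive time for exact recovery. Theorem 4 has large constants and needs many tasks, so it makes no prediction at the experimental sizes of [1]. We do not treat contention.

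**Future work.** Two gaps remain. We do not determine whether shared task names remove the factor $\log c$ when $\rho\ll(\log c)/c$. Also, in the noiseless case the exponent of $1/\varepsilon$ is $(d-1)/2$ in Theorem 3 and $d+10$ in Theorem 4.

## 7. Conclusion

At fixed rank and accuracy, with a large team and many tasks, the label-free horizon has the order of a discovery time $n/m$ plus a spreading time $n\log c/(c\rho m)$. Imitation attains both. At logarithmic rank, under the conditions of Theorem 3, the scale $n/(\rho m)$ is necessary for label-free policies.

## Appendix A. Proofs of the main results

### A.1 Lower bounds

A *planted row* has $n/c$ entries $+1$, called **good**, $n/c$ entries $-1$, and zeros elsewhere, in uniformly random positions. A menu contains a good task with probability $H_c\ge1-(1-1/c)^c$. Thus $H_2\ge3/4$, and $H_c\ge0.63$ always. If a robot chooses a good task with probability $p$ in some round, then
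$$\text{its expected loss in that round is at least }H_c-p.\tag{2}$$
It suffices to prove each lower bound on average over a random instance.

**Theorem 1 (all policies).** *Discovery.* Split the robots into $d'=\min(d,m)$ groups of size at most $2m/d'$. Give each group an independent planted row. Let $y=2mT/(d'n)$, and suppose $y\le1/10$.

Reveal all past menus, actions, clean outcomes and noise terms to everyone. At most $yn$ entries of each row are ever revealed, and the unrevealed entries are conditionally exchangeable. A chosen unrevealed entry is therefore good with probability at most $1/(c(1-y))$. Each row has at most $yn/(c(1-y))$ revealed good entries in expectation, and each of them lies in a fresh menu with probability $c/n$. Hence
$$p\le\frac{1/c+y}{1-y}.$$
This is at most $2/3$ for $c=2$, and below $1/2$ for $c\ge3$. By (2), the loss exceeds $1/16$.

*Hearing.* Give all robots the same planted row. Fix the mask, the seed, a round $t\le T$, and a robot $i$ that sees $D$ robots including itself. Let $\mathcal H$ record $i$'s past menus, together with the action, clean outcome and noise term of every engagement it has seen.

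Define a reference law $P_0$ for $\mathcal H$. Under it, robot $i$ follows its policy, and its menus and noise have their usual laws. Teammates' actions are independent and uniform on $[n]$, and clean outcomes are independent and uniform on $\{-1,0,1\}$. This law does not depend on $R$.

Under the true law, given $R$ and the past, the $D-1$ teammates take any prescribed actions with probability at most $(c/n)^{D-1}$, because those tasks must lie in their fresh menus. Robot $i$'s own menu and choice are conditionally independent of theirs. So for every $R$, the density of $\mathcal H$ with respect to $P_0$ is at most $(3c)^{DT}$.

Put $w_j=\Pr[a_{it}=j\mid\mathcal H]\le c/n$ and $\Psi=(n/c)\sum_{j\text{ good}}w_j$. Then $\mathbb E\Psi=pn/c$. Draw $\mathcal H$ from $P_0$, independently of $R$. Given $\mathcal H$, the variable $\Psi$ is then a sum of $n/c$ samples without replacement from numbers in $[0,1]$ with mean $1/c$.

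Sampling with replacement can only increase the expectation of a continuous convex function of such a sum [12, Theorem 4]. Hence $\mathbb E_0e^{s\Psi}\le\exp(n(e^s-1)/c^2)$ for $s>0$. Jensen's inequality and the density bound give
$$s\,p\,\frac nc\le\log\mathbb Ee^{s\Psi}\le DT\log(3c)+\frac{n(e^s-1)}{c^2}.$$
Take $s=\frac12\log c$ and average over the mask and seed. Using $(e^s-1)/s\le(1+e^s)/2$ and $2\log(3c)/\log c\le6$, we obtain
$$p\le6x+\frac{1+\sqrt c}{2c}.$$
The last term is below $0.61$ for $c=2$, and below $0.46$ for $c\ge3$. By (2), the loss is at least $0.14-6x$. A loss of at most $1/16$ forces $x\ge1/80$. ∎

*Remark:* the change of measure is standard. The menu is what reduces the cost per action from $\log n$ to $\log c$.

**Lemma 1 (blind engagements).** Fix the mask and seed. Let $V$ be the set of tasks that $k$ has seen engaged before round $t$, and let $\pi$ be a permutation fixing $V$ pointwise. Transform the past trajectory by applying $\pi$ to the column assignment and to the menus and actions of all robots other than $k$. Keep $k$'s menus and all noise terms.

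Robot $k$'s history is unchanged. Every other history is relabelled by $\pi$, because $k$'s actions lie in $V$ and its menus are private. Label-freeness shows that the two trajectories have equal likelihood. Thus, given $k$'s history and the columns on $V$, the remaining columns are uniformly arranged outside $V$.

If $|V|\le n/2$, a blind choice is therefore marked with probability at most $2/c$. Also $|V|\le T\sum_lM_{kl}$. Markov's inequality over row $k$ alone gives $\Pr[|V|>n/2]\le2\Delta T/n=2x/c$. ∎

*Remark:* this is the only direct use of label-freeness.

**Theorem 2 (epidemic limit).** Give all robots the same planted row. Suppose $i$ engages a good task $j$ in round $t$. Let $e(k)$ be the first round in which $k$ sees $j$ engaged.

From a non-blind engagement of $j$ by $k$, step back to an engagement of $j$ that $k$ saw in round $e(k)$. Repeating this from $(i,t)$ gives a chain $(k_0,t_0),\dots,(k_r,t_r)=(i,t)$, with $r\ge0$ and $t_0<\dots<t_r$, such that:

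- $k_0$ engages $j$ blindly in round $t_0$;
- $M_{k_sk_{s-1}}=1$ and $j\in S_{k_st_s}$ for $1\le s\le r$.

We have $e(k_0)=t_0$ and $e(k_s)=t_{s-1}$ for $s\ge1$. So the robots are distinct, except that possibly $k_0=k_1$. The off-diagonal mask entries involved thus lie in distinct rows, none of which is row $k_0$. The probability that they all equal one, summed over robot sequences, is at most $\Delta^r$.

Given these entries, Lemma 1 bounds by $\beta$ the probability that $k_0$ makes a blind good engagement in round $t_0$. Each later menu contains that task independently with probability $c/n$. There are at most $T^r/r!$ choices of times, so
$$p\le\sum_{r\ge0}\beta\,\frac{(c\Delta T/n)^r}{r!}=\frac{2(1+x)e^x}c.$$
Skill is at most twice this bound, since $\gamma\ge1/2$.

If $c\ge64$ and $x\le\frac14\log c$, then $p\le2e^{2x}/c\le1/4$, and (2) gives a loss above $1/16$. If $c<64$, Theorem 1 gives $x\ge1/80\ge(\log c)/400$. ∎

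*Remark:* this is the path-counting method for epidemics [13], with Lemma 1 controlling the sources.

**Theorem 3 (rank).** We first find unit vectors $u_1,\dots,u_K\in\mathbb R^d$ with $|\langle u_a,u_b\rangle|\le1-4\varepsilon$ for $a\ne b$. For $d=1$ we have $K=1$, so assume $d\ge2$.

For a fixed unit vector $u$ and a uniform unit vector $u'$, the variable $1-\langle u,u'\rangle^2$ has law Beta$(\kappa,1/2)$, where $\kappa=(d-1)/2$. Its distribution function at $y$ is
$$\frac{y^\kappa}{B(\kappa,1/2)}\int_0^1s^{\kappa-1}(1-ys)^{-1/2}\,ds\le y^\kappa.$$
Each chosen vector therefore excludes at most a fraction $(8\varepsilon)^\kappa$ of the sphere, and a greedy choice yields $K$ vectors.

Split the robots into $K$ types of size at most $\lceil m/K\rceil$, and give type $a$ the capability vector $u_a$. The task vectors are $n/c$ copies of each of $\pm u_1,\dots,\pm u_K$, padded with zeros and uniformly permuted. Rewards are inner products.

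Call the copies of $u_a$ the *favourites* of type $a$. They pay that type $1$, and other tasks pay it at most $1-4\varepsilon$. Let $\bar p$ be the probability of choosing a favourite, averaged over robots and rounds. The loss is at least $4\varepsilon(0.63-\bar p)$, so a loss of at most $\varepsilon$ requires $\bar p\ge3/8$.

Let $D_{ka}$ count the other robots of type $a$ that see $k$. An engagement by $k$ shows a favourite to at most $1+\max_aD_{ka}$ robots. By Jensen's inequality,
$$1+\mathbb E\max_aD_{ka}\le1+\log\sum_a\mathbb Ee^{D_{ka}}\le1+\log K+(e-1)\Big(\frac\Delta K+1\Big)\le\frac{3\Delta}K.$$
The last step uses $\Delta\ge c\log c\ge K(3+\log K)$.

An average robot thus sees at most $3\Delta T/K$ of its favourites in expectation. A chosen favourite is either blind or a previously seen favourite in a fresh menu. By Lemma 1 and $K\le c/2$,
$$\frac38\le\bar p\le\frac{2(1+x)}c+\frac{3x}K\le\frac18+\frac{4x}K.$$
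Hence $x\ge K/16$. If $d\ge1+2\log_2c$, then $K=\lfloor c/2\rfloor\ge8c/17$, which gives the last claim. ∎

*Remark:* the packing is the classical greedy spherical code. The proof applies even if all capability vectors are public.

### A.2 The upper bound

From here on, $M$ is the thinned mask, with rate $\rho'$. Put $A_0=900Q/(\delta^4f)$. For $A$ large enough, (1) gives $\rho'm\ge A_0$, $n\ge cm$ and $T_0\le n/m$. Substituting into the definitions gives
$$X\ge\frac{\rho'm}{\delta A_0}\ge\frac1\delta,\quad h\ge\frac{6G}\delta,\quad \ell_0\le n,\quad \ell_g\ge\frac{\ell_{g-1}}2,\quad b_g\ge\frac n{\delta c},\quad b_{G+1}\le\frac{3n}{\delta c}.\tag{3}$$

For sets of robots $Y$ and $W$, define
$$\deg_i(Y)=\sum_{k\in Y\setminus\{i\}}M_{ik},\qquad \phi_W(Y)=\sum_{i\in W}\big(1-(1-f)^{\deg_i(Y)}\big).$$
The function $\phi_W(Y)$ is monotone in both sets and subadditive in $Y$.

**Lemma 2 (robust expansion).** Fix a set $C$ of $N\ge N_0$ robots. With probability at least $1-e^{-N}$, both of the following hold.

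(i) $\phi_C(Y)\ge(1-\delta)N$ for all $Y\subseteq C$ with $|Y|\ge h$.

(ii) Every $W\subseteq C$ with $|W|\ge3\delta N$ contains a set $W'$ with $|W'|\ge2\delta N$ such that
$$\phi_{W'}(Y)\ge\frac{\delta N}{2h}\min(|Y|,h)\quad\text{for all }Y\subseteq W'.$$

*Proof.* (i) Fix $Y$ of size $h$. The variables $\tau_i=(1-f)^{\deg_i(Y)}\in[0,1]$ are independent, with means at most $(1-\rho'f)^{h-1}\le e^{-5/\delta}$. Hence $\mathbb Ee^{3\tau_i/\delta}\le2$, and $\Pr[\sum_{i\in C}\tau_i>\delta N]\le2^Ne^{-3N}$. A union bound over $Y$ gives failure probability at most $4^Ne^{-3N}\le e^{-N}$. Larger sets follow by monotonicity.

(ii) Assume (i), and put $D=\delta N/(2h)$. Note that $2h\le\delta N$ by (3). Choose an inclusion-maximal $B\subseteq W$ with $|B|<h$ and $\phi_{W\setminus B}(B)\le D|B|$; the empty set satisfies both conditions. Set $W'=W\setminus B$.

Suppose some $Y\subseteq W'$ has $1\le|Y|\le h$ and $\phi_{W'}(Y)<D|Y|$. Then $B'=B\cup Y$ satisfies
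$$\phi_{W\setminus B'}(B')\le\phi_{W'}(B)+\phi_{W'}(Y)<D|B'|<\delta N.$$
Maximality forces $|B'|\ge h$. But then (i) gives $\phi_{W\setminus B'}(B')\ge|W|-2h-\delta N\ge\delta N$, a contradiction. Larger sets again follow by monotonicity. ∎

*Remark:* deleting a maximal non-expanding set is a standard way to find an expander [14].

**Theorem 4 (Relay).** The rows of $R$ lie in the unit ball of a space of dimension at most $d$, under the sup norm. The usual volume bound partitions the robots into at most $Q$ *clusters* of diameter at most $\alpha$. Call a cluster *large* if it has at least $N_0$ robots. At most $\delta m$ robots lie outside large clusters.

We discard four rare events, E1–E4, and total their probabilities in Step 5.

*Step 1: trust is accurate.* Calibration actions are independent and uniform on $[n]$, so
$$\mathbb EU_{ik}=\frac1n\sum_je^{\lambda(R_{kj}-R_{ij})}.$$
Given the actions, each exponential factor in $U_{ik}$ has second moment at most $\Gamma=e^{4\lambda+\lambda^2v}$. Two terms with different $s$ and different $t$ are independent. Two terms sharing exactly one index are both nonzero with probability $n^{-2}$. Therefore
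$$\operatorname{Var}U_{ik}\le\Gamma\,(n/T_0^2+2/T_0)\le3\Gamma n^{-1/3}.$$
Outside an event E1 of probability at most $3m^2\Gamma n^{-1/3}$, every $U_{ik}$ differs from its mean by less than $1$. This has two consequences.

- Every robot trusts all its visible cluster-mates, for which the mean is at most $e^{\lambda\alpha}$.
- If $i$ trusts $k$, then $R_{kj}>R_{ij}+2\alpha$ for at most $\delta n/(cm)$ tasks. Otherwise the mean would be at least $\delta e^{2\lambda\alpha}/(cm)=3e^{\lambda\alpha}$.

*Step 2: lists contain few poor tasks.* Fix a level $\theta$ and a robot $i$ that sees at most $\rho'm/\delta$ teammates. Call $j$ *poor* if $R_{ij}<\theta-3\alpha$. The exceptions in Step 1 account for at most $\delta n/c\le\delta^2b_{g+1}$ poor tasks in $L^{g+1}$.

Any other poor task enters the list only through a noise term of at least $\sigma z+\alpha$. This is impossible if $\sigma=0$. Otherwise, shifting the Gaussian density bounds its probability by $fe^{-z\alpha/\sigma}=\delta^2/(2A_0)$.

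By (3), the expected number of such noise terms in generation $g$ is at most $\delta^2b_{g+1}/2$. By Chernoff's bound, their number is always at most $\delta^2b_{g+1}$, outside an event E2 of probability at most $Jm(G+1)e^{-\delta n/(6c)}$.

So each $L^g$ contains at most $2\delta^2b_g$ poor tasks. On a fresh menu there are two cases.

- If $i$ overflows, it lacks a level-$\theta$ candidate with probability at most $e^{-1/\delta}\le\delta$. A candidate is uniform on $\Lambda_\theta$, so it is poor with probability at most $2\delta^2$.
- If $i$ does not overflow, $\Lambda_\theta$ contains at most $6\delta n/c$ poor tasks. A poor candidate occurs with probability at most $6\delta$.

*Step 3: independent relay coins.* Fix $\theta$ and condition on everything before generation $g$. During the generation, each robot's choices are i.i.d., and different robots are independent.

Suppose $g\ge1$ and a robot's list $L$ has $1\le|L|\le b_g$. By symmetry, each member of $L$ is chosen in a given round with probability at least
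$$\frac{1-e^{-c|L|/n}}{|L|}\ge\frac1{|L|+n/c}\ge\frac1{2b_g}.$$
Extend each robot's choices to an infinite i.i.d. sequence, and inspect an independent Poisson$(\ell_g/2)$ number of initial terms. Distinct tasks appear there independently. By (3), each member of $L$ appears with probability at least $1-e^{-1/(8X)}\ge q$, where $q=1/(16X)$. In generation $0$, each task appears with probability at least $q_0=\ell_0/(4n)$.

Since $\ell_g\ge n/(cm)$, no Poisson count exceeds $\ell_g$, outside an event E3 of probability at most $Jm(G+1)e^{-n/(6cm)}$.

Thin the appearance indicators to probability exactly $q$, or $q_0$ in generation $0$. Use fresh coins for unlisted tasks and oversized lists. This yields coins $\xi_{kjg}$ with the following properties outside E3:

- if $\xi_{kj0}=1$, robot $k$ engages $j$ in generation $0$;
- if $g\ge1$, $\xi_{kjg}=1$, and $k$'s list contains $j$ and has size at most $b_g$, then $k$ engages $j$ in generation $g$.

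For $i\ne k$, let $\sigma Z_{ikjg}$ be the noise in $i$'s reading of $k$'s first engagement of $j$ in generation $g$. Use a fresh standard normal $Z_{ikjg}$ if there is no such reading or if $\sigma=0$.

Actions within a generation do not depend on that generation's noise. Given the past, the variables $\xi$ and $Z$ of a generation therefore have a fixed product law. Hence all of them are mutually independent, and independent of $M$.

*Step 4: good tasks reach uncongested robots.* Fix a large cluster $C$ of size $N$, and a mask for which the conclusions of Lemma 2 hold. Fix any $W\subseteq C$ with $|W|\ge3\delta N$, and take $W'$ from that lemma.

For each task $j$, define an auxiliary process. Start from $Y_0=\{k\in W':\xi_{kj0}=1\}$. Say that $i\in C$ is *reached* in generation $g$ if some $k\in Y_g\setminus\{i\}$ has $M_{ik}=1$ and $Z_{ikjg}\ge z$. For $g<G$, let $Y_{g+1}$ consist of the reached robots $i\in W'$ with $\xi_{i,j,g+1}=1$.

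Put $\mu=\delta N_0q_0$. The two terms in $\ell_0$ give $\mu\ge h/c$ and $\mu\ge4/\delta$. Also $\mathbb E|Y_0|\ge2\mu$. Given $Y_g$, the size $|Y_{g+1}|$ is a sum of independent indicators with mean
$$q\,\phi_{W'}(Y_g)\ge4\min(|Y_g|,h).$$
By Chernoff's bound, $|Y_g|\ge\min(2^g\mu,h)$ for all $g\le G$, except with probability at most
$$e^{-\mu/4}+\sum_{g\ge0}e^{-2^g\mu/2}+Ge^{-h/2}\le3\delta.$$
On this event $|Y_G|\ge h$, because $2^G\ge c$.

Let $F_j(W)$ be the fraction of $C$ not reached in generation $G$. Lemma 2(i) gives $\mathbb EF_j(W)\le4\delta$. These variables are independent across $j$.

Put $r_j=\min_{k\in C}R_{kj}$. Let $j^*$ maximize $r_j$ over a fresh menu, with a fixed tie-breaking rule, and let $w_j=\Pr[j^*=j]\le c/n$. Apply Hoeffding's inequality and a union bound over levels and sets $W$. Outside an event E4 of probability at most $J2^me^{-2\delta^2n/c}$,
$$\sum_jw_jF_j(W)\le5\delta\tag{4}$$
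for all levels, all such clusters and all such $W$.

Because (4) holds for every $W$, we may now take $W$ to be the robots of $C$ that do not overflow at $\theta$, provided $|W|\ge3\delta N$. Let $r_j\ge\theta$.

We claim that every member of $Y_g$ actually engages $j$ in generation $g$, and that every robot reached in that generation puts $j$ in $L^{g+1}$. A reached robot trusts the engager and reads at least $r_j+\sigma z$, so it lists $j$. If it lies in $Y_{g+1}\subseteq W$, its list is within the cap, and Step 3 makes it engage $j$. The claim follows by induction from generation $0$.

For uniform $i\in C$ and a fresh menu, (4) therefore gives
$$\Pr[\,i\in W,\ r_{j^*}\ge\theta,\ j^*\notin\Lambda_\theta\,]\le5\delta.$$
If instead $|W|<3\delta N$, this bound is immediate.

*Step 5: the loss.* We have $\log\Gamma=O_{\varepsilon,\sigma}(\log^2(cm))$. For large enough $A$, condition (1) therefore makes the total probability of E1–E4 at most $\delta$.

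Take a uniform robot $i$ and a fresh menu $S$ in the exploitation phase. Each of the following has probability at most $\delta$:

- $i$ lies outside the large clusters;
- its cluster is large but fails Lemma 2;
- it sees more than $\rho'm/\delta$ teammates.

At each level, also exclude a poor candidate ($6\delta$), an overflow without a candidate ($\delta$), and the final event of Step 4 ($5\delta$). The total excluded probability is at most $4\delta+12J\delta\le\alpha/2$.

Outside these events, let $\theta^*$ be the largest level not exceeding $r_{j^*}$. A candidate exists at level $\theta^*$ and no candidate is poor, so the robot earns at least $\theta^*-3\alpha$. Meanwhile
$$\max_{j\in S}R_{ij}\le r_{j^*}+\alpha\le\theta^*+2\alpha.$$
A round never loses more than $2$, so each exploitation round has expected loss at most $6\alpha$.

By (3), the number of rounds before exploitation is
$$T_1=T_0+J\sum_g\ell_g\le\frac nm+JA_0\frac nm\Big(1+\frac{2(G+1)}{c\rho'}\Big)=O\Big(JA_0\frac nm\Big(1+\frac{\log c}{c\rho}\Big)\Big).$$
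Here we used $1/\rho'\le1/\rho+G$ and $G(G+1)=O(c)$. For $T\ge T_1/\alpha$, the loss is at most $2\alpha+6\alpha\le\varepsilon$.

If $\sigma=0$, then $f=1/2$ and $JA_0/\alpha=O(Q\alpha^{-10})$. A constant of this order also controls E1–E4, since then $\log\Gamma=4\lambda$. This gives the stated value of $A$. ∎

*Remark:* low rank enters only through the covering number $Q$.

**Corollary 1 (optimal horizon).** Under (1) we have $\rho m\le\Delta\le2\rho m$, so part (a) follows from Theorems 1, 2 and 4.

For (b), Theorems 1 and 2 give $cT_{\rm free}/n=\Omega(c/m+(\log c)/\Delta)$, which proves necessity. Conversely, the two growth conditions eventually imply (1). Theorem 4 then gives $cT_{\rm free}/n=O(c/m+(\log c)/(\rho m))\to0$. ∎
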